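# Learning quantum states with coherent measurements that are gentle on every copy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally gentle measurement acts separately on $n$ copies of a state $\rho$ and leaves each of them within trace distance $\alpha$ of $\rho$. For qubits it needs of order $1/(\epsilon^2\alpha^2)$ copies to reach accuracy $\epsilon$. We ask what the same guarantee costs when the copies may be processed coherently. For tomography of states of rank at most $r$ in dimension $d$, we show that the number of copies is of order $rd/\epsilon^2+rd/(\epsilon\sqrt\alpha)$. Gentleness therefore costs only a constant factor once $\alpha\ge\epsilon^2$. For pure states we also find the sharp constant of the minimax risk and the sample complexity of certification, which changes regime at $\alpha=1/d$. The optimal tomography procedure destroys some of the copies and replaces them by cloning the others. Such measurements need not be differentially private, and our lower bounds rest on new data-processing inequalities. These also give the optimal single-copy error for cloning mixed states, up to a universal constant.

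## 1 Introduction

A measurement that reveals something about an unknown quantum state also changes it. When the measured copies are needed afterwards, this change has to be controlled. Aaronson and Rothblum [AR19] call a measurement $\alpha$-gentle if the state moves by at most $\alpha$ for every outcome, and they relate this property to differential privacy. Butucea, Johannes and Stein [BJS25] introduced locally gentle measurements, which treat $n$ copies of $\rho$ separately and are $\alpha$-gentle on each. They proved that tomography and certification of a qubit then take of order $1/(\epsilon^2\alpha^2)$ copies. In dimension $d$ they obtained $d^3/(\epsilon^2\alpha^2)$ copies for certification [BJS26a] and, up to a logarithm, the squared Frobenius risk $rd^2/(n\alpha^2)$ for states of rank $r$ [BJS26b].

Local gentleness combines a guarantee, that every copy comes back almost intact, with a restriction on the apparatus, that the copies never interact. Table 1 of [BJS25] leaves one entry empty: coherent measurements judged by their effect on the individual copies. The reason given is that interaction entangles the copies. Each copy still has a reduced state, however, and this state is all that matters to someone who later uses that copy alone. We keep the guarantee, drop the restriction, and ask how many copies are needed. We call such measurements *marginally gentle*.

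For tomography of states of rank at most $r$ in dimension $d$, the answer is
$$n\asymp\frac{rd}{\epsilon^2}+\frac{rd}{\epsilon\sqrt\alpha}.\tag{1}$$
Here $\asymp$ hides universal constants only. The first term is the cost without any gentleness [OW16, SSW25]. Thus, at a constant extra cost, every copy can be returned within distance $\epsilon^2$ of $\rho$, although $\rho$ is only learned to accuracy $\epsilon$. For pure states, the minimax mean squared error is
$$(1+o(1))\left(\frac{d-1}{n}+\frac{(d-1)^2}{n^2\alpha}\right)\tag{2}$$
whenever this expression tends to zero, uniformly in $d$ and $\alpha$. Certification among pure states takes
$$n\asymp\frac1{\epsilon^2}+\frac1\epsilon\min\left\{\frac1\alpha,\sqrt{\frac d\alpha}\right\}.\tag{3}$$

Most of the work lies in the lower bounds. The argument of [BJS25] passes through differential privacy, which marginally gentle measurements need not satisfy. Mixed states bring a further difficulty, since correct marginals say little about the joint state of the outputs. Noncommuting states cannot be broadcast exactly [BCFJS96], but correlated outputs can even be purer than the inputs [DMP05].

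The closest earlier work is that of Banaszek and Devetak [BD01]. For pure qubits, they compare the estimation fidelity with the fidelity of a single output copy, both averaged over states and outcomes, and compute the trade-off numerically. Mišta and Fiurášek [MF06] treat pure qudits when only one copy is returned. The optimal cloner for pure states is due to Werner [Wer98], and Keyl and Werner [KW99] proved that it is also optimal for single clones. Cloning of mixed states has recently been studied with the fidelity of the joint output as figure of merit [FGSS26, FW26, JSO26]. We borrow the purify–clone–trace channel from this line of work. To our knowledge, (1)–(3) are new.

Section 2 collects the known results that we use. Section 3 defines marginal gentleness and shows how to make any measurement gentle in this sense. Section 4 proves the data-processing inequalities, and Section 5 derives the lower bounds from them. Section 6 gives the matching procedures. We discuss the scope of the results in Section 7 and prove two technical lemmas in Section 8.

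## 2 Background

### 2.1 States and measurements

Let $\mathcal H=\mathbb C^d$ with $d\ge2$, and let $\mathcal S_r$ be the set of states of rank at most $r$, where $1\le r\le d$. We write $\|A\|_{Tr}=\frac12\operatorname{Tr}|A|$ and identify unit vectors with pure states, so that $\|\psi-\phi\|_{Tr}^2=1-|\langle\psi,\phi\rangle|^2$. Inner products are linear in the second argument. An operator $A$ acting on register $i$ is written $A^{(i)}$.

A measurement is a countable family $M=(\Phi_y)$ of completely positive maps whose sum preserves the trace. On the input $\rho^{\otimes n}$ it gives the outcome $y$ with probability $p_y(\rho)=\operatorname{Tr}\Phi_y(\rho^{\otimes n})$ and leaves the state $\Phi_y(\rho^{\otimes n})/p_y(\rho)$. The law of the outcome is $\mathcal P_\rho$.

This definition allows ancillas to be discarded, whereas [BJS25] use one operator per outcome. Their proof that gentleness implies privacy uses only the linearity of $\Phi_y$, so their lower bounds also hold for product measurements in our sense.

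### 2.2 Purification, cloning and estimation

**Lemma 1.** *The following operations exist.*

1. *([TWZ25]; see [PSTW25, Theorem 1.1].) A channel that maps $\rho^{\otimes j}$, for every $\rho\in\mathcal S_r$, to a mixture of states $\Psi^{\otimes j}$, where each $\Psi\in\mathbb C^d\otimes\mathbb C^r$ is a purification of $\rho$.*
2. *([Wer98].) For $1\le j\le n$, a channel from $j$ to $n$ registers of dimension $D$ such that, on a pure input $\Psi^{\otimes j}$, every output register has the state $(1-\gamma)\Psi+\gamma\mathbf 1/D$ with $\gamma=\frac{(n-j)D}{n(j+D)}$.*
3. *([Hay98].) A measurement of $k$ copies of a pure state $\Psi\in\mathbb C^D$ whose outcome is a pure state $\hat\Psi$ with $\mathbb E\|\hat\Psi-\Psi\|_{Tr}^2=\frac{D-1}{k+D}$.*

In part 3, finitely many outcomes suffice, since the uniform measure can be replaced by a weighted $(k+1)$-design.

Applying parts 1 and 2 with $D=rd$ and discarding the purifying systems gives the *purify–clone–trace channel* (see [FGSS26]). On the input $\rho^{\otimes j}$, each of its $n$ outputs has the state $(1-\gamma)\rho+\gamma\mathbf 1/d$. The distance of this state from $\rho$ is at most
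$$\gamma\Big(1-\frac1d\Big)=\frac{(n-j)\,r(d-1)}{n(j+rd)}.\tag{4}$$

### 2.3 Young diagrams

Schur–Weyl duality gives $\mathcal H^{\otimes j}=\bigoplus_\lambda\mathcal V_\lambda\otimes\mathcal W_\lambda$, where $\lambda$ runs over Young diagrams with $j$ boxes and at most $d$ rows. We call the summands *blocks*. The operators $U^{\otimes j}$ and $\sum_iA^{(i)}$ act on $\mathcal V_\lambda$, and permutations act on $\mathcal W_\lambda$.

Let $F_{i'i}$ swap two registers, and let $J_i=\sum_{i'<i}F_{i'i}$ be the Jucys–Murphy elements. They commute with each other, and $J_{j+1}$ commutes with permutations of the first $j$ registers. We need four standard facts [Juc74, OV96, Sta99].

**(Y1)** We have $J_i\ge1-d$. If the first $j$ registers lie in the block $\lambda$, then $J_j\le\lambda_1-1$ and $J_{j+1}\le\lambda_1$.

**(Y2)** Let $W=GG^*$, where $G$ is a $d\times\ell$ matrix of independent standard complex Gaussians. Let $P$ be a uniformly random projector of rank $r$. By Wick's formula, Jucys' identity and the hook-content formula,
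$$\mathbb E\,W^{\otimes j}=\prod_{i=1}^j(\ell+J_i),\qquad\mathbb E\,P^{\otimes j}=\prod_{i=1}^j\frac{r+J_i}{d+J_i}.$$
Both operators are scalar on every block. The first is strictly positive on blocks with at most $\ell$ rows.

**(Y3)** If a diagram $\lambda'\subseteq\lambda$ has $j'$ boxes, there is a unit vector $v\in\mathcal W_\lambda$ such that, on $\mathcal V_\lambda\otimes v$, the first $j'$ registers lie in the block $\lambda'$.

**(Y4)** Let $P$ be a projector of rank $r$. If the block of $(P/r)^{\otimes n}$ is measured, then $\lambda_1$ is distributed as the length of the longest nondecreasing subsequence of a uniform word in $\{1,\dots,r\}^n$.

## 3 Marginal gentleness and differential privacy

Suppose that we measure one of $n$ copies in a basis and then permute the registers at random. Whatever the outcome, every register is within $1/n$ of $\rho$. Yet an outcome can be certain for one state and impossible for another, so the measurement is not differentially private at any finite level. The following definition admits this example.

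**Definition 1.** Let $\alpha\in(0,1]$. A measurement $M$ with $n$ input and $n$ output registers is *$\alpha$-marginally gentle* on a set of states $\mathcal S$ if
$$\|\rho_{M\to y,i}-\rho\|_{Tr}\le\alpha$$
for all $\rho\in\mathcal S$, all $i\le n$ and all $y$ with $p_y(\rho)>0$. Here $\rho_{M\to y,i}$ is the reduced state of register $i$ after the outcome $y$ on the input $\rho^{\otimes n}$. We then write $M\in MGM_n(\alpha,\mathcal S)$.

For product measurements, this is exactly local gentleness.

If the states in $\mathcal S$ commute, the constraint costs only one copy. We can measure that copy in the common eigenbasis and write the unreported result into all $n$ registers, while using the other $n-1$ copies freely. Any dependence on $\alpha$ must therefore come from noncommutativity.

### 3.1 Making an arbitrary measurement gentle

Define the effective sample size
$$n_\alpha=\frac{n^2\alpha}{n\alpha+r(d-1)}.\tag{5}$$

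**Lemma 2 (Measure and clone).** *Let $0\le k<n$. The outcome law of any measurement of $\rho^{\otimes k}$ can be obtained by a measurement of $\rho^{\otimes n}$ that is marginally gentle on $\mathcal S_r$ with parameter $\frac{k\,r(d-1)}{n(n-k+rd)}$. This parameter is at most $\alpha$ if $k\le n_\alpha$.*

*Proof.* Measure the first $k$ copies and discard them. Send the other $n-k$ copies through the purify–clone–trace channel with $n$ outputs. Since the input is a product state, the output does not depend on the outcome, and (4) gives the first claim. The condition $k\le n_\alpha$ is equivalent to $k\,r(d-1)\le n(n-k)\alpha$, which gives the second. ∎

### 3.2 Properties of the post-measurement state

We now relate the derivatives of the likelihood to the post-measurement state. Fix $1\le r<d$ and put $q=d-r$. The index $a$ always runs over $\{1,\dots,r\}$ and the index $b$ over $\{r+1,\dots,d\}$. With $e_{ac}$ denoting the matrix units, let
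$$P=\sum_ae_{aa},\qquad Q=\mathbf 1-P,\qquad\rho_U=UPU^*/r,\qquad Q_U=UQU^*.$$
Integrals are over a Haar-distributed unitary $U$.

For skew-Hermitian $X$, put $\partial_Xf(U)=\frac{d}{dt}f(Ue^{tX})|_{t=0}$, and extend this complex-linearly in $X$. Then
$$\int\partial_Xf=0,\qquad\overline{\partial_Xf}=-\partial_{X^*}\bar f,\qquad\partial_X(U^*AU)=[U^*AU,X].\tag{6}$$
We write $\partial_{ba}=\partial_{e_{ba}}$. For an array of functions $Z=(Z_{ba})$, we write $\operatorname{div}Z=\sum_{a,b}\partial_{ba}Z_{ba}$ and $|Z|^2=\sum_{a,b}|Z_{ba}|^2$.

It will be useful to allow a variable number of output registers. The output space is then a finite direct sum of spaces $\mathcal H^{\otimes j}$, with the action $\pi(U)=\bigoplus_jU^{\otimes j}$. On each summand, let $E_X=\sum_iX^{(i)}$ and $E_{ba}=E_{e_{ba}}$. Define
$$L=E_{\mathbf 1},\qquad N=E_Q,\qquad K=\sum_{a,b}E_{ba}E_{ab},\qquad H=\sum_{a,b}[E_{ab},E_{ba}]=qL-dN.$$
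Thus $L$ counts the registers, and $N$ counts those outside the range of $P$.

Let $\tau$ be any state supported on the range of $P^{\otimes n}$, let $\Omega$ purify it, and consider the inputs $\tau_U=U^{\otimes n}\tau U^{*\otimes n}$. For $r=1$ this is simply $\rho_U^{\otimes n}$. Given a completely positive map with Stinespring operator $V$, set
$$\xi=\pi(U)^*VU^{\otimes n}\Omega,\qquad\eta_{ba}=\pi(U)^*VU^{\otimes n}E_{ba}\Omega,\qquad\zeta_{ba}=E_{ba}\xi.$$
Identity factors on auxiliary spaces are omitted. Finally, let
$$p=\|\xi\|^2,\qquad u_{ba}=\frac{\partial_{ba}p}{p},\qquad w_{ba}=\frac{\langle\zeta_{ba},\xi\rangle}{p},$$
with $u=w=0$ where $p=0$. Here $p$ is the likelihood and $u$ is the score. The array $w$ is the off-diagonal block of the sum of the output marginals, written in the basis $U$.

**Lemma 3.** *We have*
$$\partial_{ba}p=\langle\xi,\eta_{ba}\rangle,\tag{7}$$
$$\sum_{a,b}\langle\zeta_{ba},\eta_{ba}\rangle=\langle\xi,H\xi\rangle+\operatorname{div}(pw),\tag{8}$$
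$$\sum_{a,b}\|\zeta_{ba}\|^2=\langle\xi,(H+K)\xi\rangle.\tag{9}$$

*Proof.* Since $E_{ab}\Omega=0$, differentiation gives $\partial_{ab}\xi=-E_{ab}\xi$ and $\partial_{ba}\xi=-E_{ba}\xi+\eta_{ba}$. For a fixed operator $B$, it follows from (6) that
$$\partial_{ba}\langle\xi,B\xi\rangle=-\langle\partial_{ab}\xi,B\xi\rangle+\langle\xi,B\partial_{ba}\xi\rangle=\langle\xi,[E_{ba},B]\xi\rangle+\langle\xi,B\eta_{ba}\rangle.$$
The choice $B=\mathbf 1$ gives (7). The choice $B=E_{ab}$, summed over $a$ and $b$, gives (8). Equation (9) follows from the definitions of $H$ and $K$. ∎

The next lemma is proved in Section 8.

**Lemma 4.** *If $r=1$, then $K\le nN$ on $\mathcal H^{\otimes n}$. For every $r$, we have $K\le(d+m)N$ on each block with $\lambda_1\le m$.*

In particular, for $r=1$, every outcome of a measurement in $MGM_n(\alpha,\mathcal S_1)$ satisfies
$$\langle\xi,N\xi\rangle\le n\alpha p,\qquad\langle\xi,K\xi\rangle\le n^2\alpha p,\qquad|w|\le n\alpha.\tag{10}$$
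Indeed, each marginal gives weight at most $\alpha$ to $Q_U$. Its difference from $\rho_U$ is traceless, so it has operator norm at most $\alpha$, which bounds the off-diagonal column.

## 4 Data-processing inequalities for marginally gentle measurements

### 4.1 Pure states

Privacy compares the likelihood at a state with the likelihood at every other state. Marginal gentleness gives a comparison with the geometric mean over a sphere, and it does so for each outcome.

**Theorem 1.** *Let $M\in MGM_n(\alpha,\mathcal S_1)$, let $\psi$ be a pure state, and let $\phi$ be uniformly distributed among the pure states at trace distance $\epsilon\in(0,1)$ from $\psi$. For every $y$ with $p_y(\psi)>0$,*
$$\mathbb E_\phi\log\frac{p_y(\psi)}{p_y(\phi)}\le\frac{n(n+d)\alpha}{d-1}\log\frac1{1-\epsilon^2}+4n\alpha\arcsin\epsilon.\tag{11}$$
*The same bound holds for $\mathbb E_\phi D_{KL}(\mathcal P_\psi\|\mathcal P_\phi)$.*

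For qubits and small $\epsilon$, the first term is of order $n^2\alpha\epsilon^2$. It takes the place of the term $n\alpha^2\epsilon^2$ in [BJS25].

*Proof.* Replacing $\Phi_y$ by $\Phi_y+\gamma\,\mathrm{id}$ adds $\gamma$ to the likelihood and preserves (10). Letting $\gamma\downarrow0$ at the end, we may assume that $p>0$ everywhere. We have $r=1$ and drop the index $a=1$ from $\eta,\zeta,u,w$.

*A differential inequality.* By (7), $\eta_b^\perp=\eta_b-u_b\xi$ is the component of $\eta_b$ orthogonal to $\xi$. Also $\partial_{b1}p=\langle\Omega,BE_{b1}\Omega\rangle$, where $B=U^{*\otimes n}V^*VU^{\otimes n}$. Since $E_{1b}E_{b1}\Omega=n\Omega$,
$$\partial_{1b}\partial_{b1}p=\langle\Omega,[B,E_{1b}]E_{b1}\Omega\rangle=np-\|\eta_b\|^2.$$
Together with $\partial_{1b}p=-p\bar u_b$, (6) and (8), this gives
$$\operatorname{div}\bar u=\frac1p\sum_b\|\eta_b^\perp\|^2-qn,\qquad\operatorname{div}w=\frac1p\Big(\sum_b\langle\zeta_b,\eta_b^\perp\rangle-\langle\xi,H\xi\rangle\Big).$$
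We use $\|\eta_b^\perp\|^2-2\operatorname{Re}\langle\zeta_b,\eta_b^\perp\rangle\ge-\|\zeta_b\|^2$, followed by (9), $H=qn-dN$ and (10). The result is
$$\operatorname{Re}\operatorname{div}(\bar u-2w)\ge\frac{\langle\xi,(H-K)\xi\rangle}{p}-qn\ge-n(n+d)\alpha.\tag{12}$$

*Integration over a ball.* Up to a phase, write $U|1\rangle=\phi_\theta=\cos\theta\,\psi+\sin\theta\,\chi$ with a unit vector $\chi\perp\psi$. Put $A=U^*(\mathbf 1-|\psi\rangle\langle\psi|)U$ and $g=A_{11}=\sin^2\theta$. Then $\partial_{b1}g=A_{1b}$ and $\sum_b|A_{1b}|^2=g(1-g)$. The distribution function of $g$ is $x^q$. Integrating by parts against smooth approximations of the indicator of $\{g\le x\}$ gives
$$\int_{\{g\le x\}}\operatorname{div}Z=qx^{q-1}\,\mathbb E\Big[\sum_bA_{1b}Z_b\,\Big|\,g=x\Big].\tag{13}$$
The skew-Hermitian matrix $Y=\sum_b(A_{b1}e_{b1}-A_{1b}e_{1b})$ satisfies $UY|1\rangle=\sin\theta\cos\theta\,\frac{d}{d\theta}\phi_\theta$. Hence
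$$2\operatorname{Re}\sum_bA_{1b}\bar u_b=\partial_Y\log p=\sin\theta\cos\theta\,\frac{d}{d\theta}\log p(\phi_\theta).$$
Moreover, $|\sum_bA_{1b}w_b|\le n\alpha\sin\theta\cos\theta$ by (10).

Let $\Lambda(\theta)$ be the mean of $\log p(\phi_\theta)$ over a uniform $\chi$. Equations (12) and (13), with $Z=\bar u-2w$ and $x=\sin^2\theta$, yield
$$\Lambda'(\theta)\ge-\frac{2n(n+d)\alpha}{q}\tan\theta-4n\alpha.$$
Integration from $0$ to $\arcsin\epsilon$ proves (11). Multiplying by $p_y(\psi)$ and summing over $y$ gives the last claim. ∎

The inequality is asymptotically sharp. Apply Lemma 2 to the measurement that tests each of $k$ copies with the projector onto $\psi$. The divergence equals $k\log\frac1{1-\epsilon^2}$, and we may take $\alpha=\frac{k(d-1)}{n(n-k+d)}$. For fixed $k,d,\epsilon$ and $n\to\infty$, the right side of (11) converges to this divergence.

### 4.2 Fisher information and mixed states

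For a measurement $(\Phi_y)$ and inputs $\tau_U$, we attach the index $y$ to the objects of Section 3.2 and define
$$\mathcal I=\sum_y\int p_y|u_y|^2,\qquad\mathcal B=\sum_y\int p_y|w_y|^2,\qquad\bar N=\sum_y\int\langle\xi_y,N\xi_y\rangle.$$
The means $\bar H,\bar K,\bar L$ are defined like $\bar N$. Up to normalization, $\mathcal I$ is the mean trace of the Fisher information. The quantity $\bar N$ is the expected number of output registers found in the kernel of $\rho_U$.

The following projection argument is in the spirit of the quantum Cramér–Rao bound of Yuen and Lax [YL73].

**Lemma 5.** *We have $\mathcal I\le qn$ and $\mathcal B\le\bar K$. For every $t\ge0$,*
$$\mathcal I\le qn-(2t-t^2)\bar H+t^2\bar K+2t\sqrt{\mathcal I\mathcal B}.$$

*Proof.* Since $\sum_yV_y^*V_y=\mathbf 1$,
$$\sum_{y,a,b}\|\eta_{y,ba}\|^2=\langle\Omega,(H+K)\Omega\rangle=qn.$$
The first two bounds follow from the Cauchy–Schwarz inequality, applied to (7) and to $pw_{ba}=\langle\xi,E_{ab}\xi\rangle$. By Lemma 3, for each $y$,
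$$\begin{aligned}0&\le\sum_{a,b}\|\eta_{ba}-u_{ba}\xi-t\zeta_{ba}\|^2\\&=\sum_{a,b}\|\eta_{ba}\|^2-p|u|^2+t^2\langle\xi,(H+K)\xi\rangle-2t\operatorname{Re}\Big(\langle\xi,H\xi\rangle+\operatorname{div}(pw)-p\sum_{a,b}u_{ba}w_{ba}\Big).\end{aligned}$$
Integrate and sum over $y$. The divergence integrates to zero, and the last term contributes at most $2t\sqrt{\mathcal I\mathcal B}$. ∎

For pure states, (10) now controls $\mathcal I$. For rank $r$ we need a bound on $K$ of order $(n/r+d)N$. Lemma 4 provides this only when the Young diagram of the output has short rows, and correct marginals alone do not imply that. For example, $n$ copies of one random vector from the support of $\rho_U$ have exactly the right marginals and a single row of length $n$. We will show that a measurement cannot create long rows without sending registers into the kernel of $\rho_U$.

We first remove long rows from the input. Let
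$$m=\lceil22n/r\rceil+d,$$
and let $\Pi$ project onto the blocks with $\lambda_1\le m$. By (Y4) and a union bound over subsequences of length $m$,
$$1-\operatorname{Tr}(\Pi\rho_U^{\otimes n})\le\binom nm\binom{m+r-1}{m}r^{-m}\le\Big(\frac{4en}{rm}\Big)^m\le\frac12.$$
The projector $\Pi$ commutes with $U^{\otimes n}$ and with $\rho_U^{\otimes n}$. Therefore the states
$$\tau_U=\frac{\Pi\rho_U^{\otimes n}}{\operatorname{Tr}(\Pi\rho_U^{\otimes n})}\le2\rho_U^{\otimes n}\tag{14}$$
have the form required in Section 3.2.

**Theorem 2.** *On the inputs (14), every measurement with $n$ input and $n'$ output registers satisfies*
$$\mathcal I+2q(n'-n)\le10(d+m)\bar N.$$

*Proof.* We use the following operation on the output. Measure its block $\nu$ and choose a subdiagram $\nu'\subseteq\nu$ depending on $\nu$. Replace the state of $\mathcal W_\nu$ by the vector from (Y3), and keep only the first $|\nu'|$ registers. We call this *trimming to $\nu'$*.

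Trimming does not depend on $U$, and the remaining registers lie in the block $\nu'$. It does not increase $\bar N$. Indeed, $\sum_iQ_U^{(i)}$ acts only on the factors $\mathcal V_\nu$, and discarding registers removes nonnegative terms.

Let $x=\sum_k(\nu_k-m)_+$ be the number of boxes of $\nu$ beyond column $m$. We first show that
$$q\,\mathbb Ex\le(d+m)\bar N.\tag{15}$$

*Step 1: a bound for every measurement of the input.* By (Y2),
$$\int\rho_U^{\otimes n}\otimes Q_U=\Big(\int\rho_U^{\otimes n}\otimes\mathbf 1\Big)\frac{q}{d+J_{n+1}}.$$
The two factors on the right commute with each other and with $\Pi\otimes\mathbf 1$. By (Y1), $J_{n+1}\le m$ on the range of $\Pi\otimes\mathbf 1$. Hence
$$\int\tau_U\otimes Q_U\ge\frac q{d+m}\int\tau_U\otimes\mathbf 1.$$
Consider any POVM $\mathsf F$ on the input whose outcome is a positive semidefinite $d\times d$ matrix $W$ with finite mean. Pairing the last inequality with the positive operator $\int\mathsf F(dW)\otimes W$ gives
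$$\mathbb E\operatorname{Tr}(WQ_U)\ge\frac q{d+m}\,\mathbb E\operatorname{Tr}W.\tag{16}$$

*Step 2: measuring the long rows.* Let $\ell$ be the number of rows of $\nu$ longer than $m$. Trim to $\nu'=(\nu_1,\dots,\nu_\ell)$, which has $j=m\ell+x$ boxes. If $\ell=0$, output $W=0$.

Otherwise, let $\kappa>0$ be the value of $\prod_{i\le j}(\ell+J_i)$ on the block $\nu'$. By (Y2), the operators $W^{\otimes j}/\kappa$, integrated against the law of $GG^*$, form a POVM on this block. This is a Gaussian version of the quasi-purification estimator of [PSTW25]. On a state $\omega$ in the block, with marginals $\omega_1,\dots,\omega_j$, its mean outcome is
$$\operatorname{Tr}_{1,\dots,j}\big[(\omega\otimes\mathbf 1)(\ell+J_{j+1})\big]=\ell\,\mathbf 1+\sum_{i=1}^j\omega_i.$$
The original measurement, the trimming and this POVM together form a POVM on the input. It satisfies
$$\mathbb E\operatorname{Tr}W=(d+m)\,\mathbb E\ell+\mathbb Ex,\qquad\mathbb E\operatorname{Tr}(WQ_U)\le q\,\mathbb E\ell+\bar N.$$
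In (16) the terms with $\ell$ cancel, and (15) follows.

*Step 3: shortening the long rows.* Return to the original measurement, and now trim its output to the diagram with rows $\min\{\nu_k,m\}$, without reporting $\nu$. This does not change $\mathcal I$. Denote the means for the trimmed measurement by primes. We have $\bar L'=n'-\mathbb Ex$ and $\bar N'\le\bar N$. Lemma 4 and (15) give
$$\bar K'\le(d+m)\bar N,\qquad qn-\bar H'\le-q(n'-n)+(2d+m)\bar N.$$
Lemma 5 with $t=1$, together with $2\sqrt{\mathcal I\bar K'}\le\mathcal I/2+2\bar K'$, gives $\mathcal I\le2(qn-\bar H')+6\bar K'$. Substituting the two bounds proves the theorem. ∎

Theorem 2 charges extra output copies and Fisher information to the same quantity $\bar N$. It therefore also settles the single-copy cloning problem for mixed states, up to a constant.

**Corollary 3.** *Let $n'>n\ge1$ and $1\le r\le d$. Let $\alpha^*$ be the smallest $\alpha$ for which some channel maps $\rho^{\otimes n}$, for every $\rho\in\mathcal S_r$, to $n'$ registers that are each within $\alpha$ of $\rho$. Then*
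$$\frac1{1320}\cdot\frac{(n'-n)rd}{n'(n+rd)}\le\alpha^*\le\frac{(n'-n)rd}{n'(n+rd)}.$$

*Proof.* The upper bound follows from (4). For the lower bound, apply Theorem 2 with the rank $\min\{r,\lfloor d/2\rfloor\}\ge r/3$. Then $q\ge d/2$ and $d+m\le66(n+rd)/r$, while $\bar N\le2n'\alpha^*$ by (14). ∎

## 5 Lower bounds for marginally gentle learning

Throughout, $c$ and $C$ denote positive universal constants.

### 5.1 State certification

Fix a pure state $\psi$. Among pure states $\phi$, we test
$$H_0:\phi=\psi\qquad\text{against}\qquad H_1:\|\phi-\psi\|_{Tr}\ge\epsilon.\tag{17}$$
A test succeeds if its type I error and its largest type II error sum to at most $1/3$.

**Theorem 4.** *Let $0<\epsilon\le1/2$. A successful test based on $M\in MGM_n(\alpha,\mathcal S_1)$ requires*
$$n\ge c\left(\frac1{\epsilon^2}+\frac1\epsilon\min\left\{\frac1\alpha,\sqrt{\frac d\alpha}\right\}\right).$$

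*Proof.* For every $\phi$ at distance $\epsilon$ from $\psi$, the total variation distance between $\mathcal P_\psi$ and $\mathcal P_\phi$ is at least $2/3$. It is at most $\|\psi^{\otimes n}-\phi^{\otimes n}\|_{Tr}\le\sqrt n\,\epsilon$, which gives the first term. Pinsker's inequality and Theorem 1 give
$$\frac89\le\mathbb E_\phi D_{KL}(\mathcal P_\psi\|\mathcal P_\phi)\le\frac{4n^2\alpha\epsilon^2}{3(d-1)}+6n\alpha\epsilon,$$
where we used $\log\frac1{1-\epsilon^2}\le\frac43\epsilon^2$ and $\arcsin\epsilon\le\frac\pi3\epsilon$. One of the two summands is at least $4/9$, which gives the second term. ∎

### 5.2 Tomography

The minimax risk is
$$\mathcal R_r^*=\inf_{M,\hat\rho}\ \sup_{\rho\in\mathcal S_r}\mathbb E_\rho\|\hat\rho-\rho\|_{Tr}^2,$$
where $M\in MGM_n(\alpha,\mathcal S_r)$ and $\hat\rho$ takes values in $\mathcal S_r$. To pass from Fisher information to risk, we use two inequalities of van Trees type (compare [GL95]). They are proved in Section 8.

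**Lemma 6.** *Consider a measurement of inputs $\tau_U$ as in Section 3.2. Assign a projector $\hat P_y$ of rank $r$ to each outcome, and let $\Delta=\|\hat P_y/r-\rho_U\|_{Tr}$. Expectations are over $U$ and $y$.*

1. *If $r=1$ and $R=\mathbb E\Delta^2$, then $q-dR\le\sqrt{\mathcal IR}$.*
2. *If $r\le d/3$ and $\mathbb E\Delta\le\delta$ with $0<\delta\le1/5$, then $\mathcal I\ge rd^2/(144\delta^2)$.*

**Theorem 5.** *Let $\mathcal R_0=\frac{d-1}n+\frac{(d-1)^2}{n^2\alpha}$. For all $n$, $d$ and $\alpha$,*
$$\mathcal R_1^*\ge\frac{\mathcal R_0}{(1+6\sqrt{\mathcal R_0})^2}.$$

*Proof.* Here $q=d-1$ and $\mathcal R_0=q/n_\alpha$. Lemma 5 and (10) give, for $t\in[0,1]$,
$$\mathcal I\le qn(1-t)^2+t^2n^2\alpha+2tdn\alpha+2tn\alpha\sqrt{\mathcal I}.$$
Choose $t=q/(q+n\alpha)$. The first two terms then sum to $qn_\alpha$. Since $tn\alpha\le q$ and $d\le2q$, we obtain $(\sqrt{\mathcal I}-q)^2\le qn_\alpha+5q^2$. Hence
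$$\sqrt{\mathcal I}\le q\,(\mathcal R_0^{-1/2}+4).$$
By Lemma 6, the average risk $R\le1$ of any estimator satisfies $1-2R\le\sqrt R\,(\mathcal R_0^{-1/2}+4)$. Therefore $1\le\sqrt R\,(\mathcal R_0^{-1/2}+6)$, which is the claim. ∎

**Theorem 6.** *Let $1\le r\le d$ and $0<\epsilon\le1/20$. If an estimator based on $M\in MGM_n(\alpha,\mathcal S_r)$ has mean squared error at most $\epsilon^2$ on all of $\mathcal S_r$, then*
$$n\ge c\left(\frac{rd}{\epsilon^2}+\frac{rd}{\epsilon\sqrt\alpha}\right).$$

*Proof.* When the true state lies in a closed submodel, replacing the estimate by a nearest point of that submodel at most doubles the error. For $d=2$ we use the pure states. Theorem 5 gives $\mathcal R_0^{-1/2}\ge1/(2\epsilon)-6\ge1/(5\epsilon)$, which proves the claim.

For $d\ge3$, replace $r$ by $\min\{r,\lfloor d/3\rfloor\}\ge r/5$, so that $r\le d/3$. Round the estimate to the form $\hat P_y/r$ and run the procedure on the inputs (14). Since $\tau_U\le2\rho_U^{\otimes n}$, we have $\mathbb E\Delta\le4\epsilon$ and $\bar N\le2n\alpha$. Lemma 6, Lemma 5 and Theorem 2 give
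$$\frac{rd^2}{2304\,\epsilon^2}\le\mathcal I\le\min\{dn,\ 20(d+m)n\alpha\}.$$
The first upper bound yields $n\ge rd/(2304\epsilon^2)\ge rd/6$. Consequently $d+m\le3d+22n/r\le40n/r$. The second upper bound then yields $n^2\alpha\ge c\,r^2d^2/\epsilon^2$. ∎

## 6 Attainability: marginally gentle procedures

### 6.1 Tomography

**Theorem 7.** *For all $n$, $r$, $d$ and $\alpha$,*
$$\mathcal R_r^*\le\frac{rd-1}{n}+\frac{(rd-1)\,r(d-1)}{n^2\alpha}.$$

*Proof.* Apply Lemma 2 with $k=\lfloor n_\alpha\rfloor$ to the estimator of [PSTW25]. That is, purify the $k$ copies, estimate the purification by part 3 of Lemma 1, and take the partial trace of the estimate. The partial trace does not increase the trace distance, so the risk is at most
$$\frac{rd-1}{k+rd}\le\frac{rd-1}{n_\alpha}.$$
Substituting (5) gives the claim. ∎

Theorems 6 and 7 prove (1). For $r=1$, the upper bound equals $\mathcal R_0$, so Theorem 5 proves (2). Measuring and cloning is therefore asymptotically optimal for pure states, including the constant.

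### 6.2 State certification

Cloning becomes expensive in high dimension. When $\alpha\ge1/d$, it suffices to measure a single collective observable weakly, in the manner of the Laplace measurement of [AR19].

**Theorem 8.** *Problem (17) has a successful test based on a measurement in $MGM_n(\alpha,\mathcal S_1)$ whenever*
$$n\ge C\left(\frac1{\epsilon^2}+\frac1\epsilon\min\left\{\frac1\alpha,\sqrt{\frac d\alpha}\right\}\right).$$

*Proof.* We give one test for each term of the minimum.

The first test measures $k=\lceil2/\epsilon^2\rceil$ copies with the projector onto $\psi$ and accepts if all of them pass. Its total error is at most $e^{-2}$. Since $n_\alpha\ge\frac12\min\{n,n^2\alpha/d\}$, Lemma 2 makes it gentle as soon as $n\ge C(\epsilon^{-2}+\epsilon^{-1}\sqrt{d/\alpha})$.

For the second test, assume $n\ge3/\epsilon^2$ and put $\beta=3/(n\epsilon^2)$. Let $N_\psi=\sum_i(\mathbf 1-|\psi\rangle\langle\psi|)^{(i)}$. Use the measurement operators $f_0(N_\psi)$ and $f_1(N_\psi)$, where $f_0,f_1\ge0$ and
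$$f_0(j)^2=\tfrac18+\tfrac34(1-\beta)^j,\qquad f_1(j)^2=1-f_0(j)^2.$$
Accept on the outcome $0$. A state at distance $s$ from $\psi$ is accepted with probability $\frac18+\frac34(1-\beta s^2)^n$. The total error is thus at most $\frac14+\frac34e^{-3}<\frac13$.

To check gentleness, write $\phi=\sqrt{1-s^2}\,\psi+s\chi$ with $\chi\perp\psi$. After the outcome $y$, the unnormalized state of one register is $\mathbb E|v_j\rangle\langle v_j|$, where $j\sim\mathrm{Bin}(n-1,s^2)$ and
$$v_j=f_y(j)\sqrt{1-s^2}\,\psi+f_y(j+1)\,s\chi.$$
Since $\|v_j\|\le f_y(j)+f_y(j+1)$,
$$\big\||v_j\rangle\langle v_j|-\|v_j\|^2|\phi\rangle\langle\phi|\big\|_{Tr}=\|v_j\|\,s\sqrt{1-s^2}\,|f_y(j)-f_y(j+1)|\le\tfrac34\beta s\sqrt{1-s^2}\,(1-\beta)^j.$$
Both outcomes have probability at least $1/8$. The disturbance of a register is therefore at most
$$6\beta s\sqrt{1-s^2}\,(1-\beta s^2)^{n-1}\le6\beta s\,e^{-n\beta s^2/2}\le6\sqrt{\frac\beta{en}}\le\frac7{n\epsilon}.$$
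This is at most $\alpha$ when $n\ge7/(\alpha\epsilon)$. ∎

Theorems 4 and 8 prove (3).

For arbitrary qubit states, we can estimate $\rho$ by Theorem 7 and accept when the estimate is within $\epsilon/2$ of the reference state. By Markov's inequality, $C(\epsilon^{-2}+\epsilon^{-1}\alpha^{-1/2})$ copies suffice. Theorem 4 shows that this is optimal in the worst case over the reference state.

## 7 Discussion

Most of the cost of local gentleness is due to the restriction to product measurements. With coherent processing, the same guarantee for every copy and every outcome leaves the effective sample size $n_\alpha$ of (5). The table compares the orders of the sample complexities for small $\alpha$.

| Problem | Product measurements | Coherent measurements |
|---|---|---|
| Qubit tomography and certification | $1/(\epsilon^2\alpha^2)$ [BJS25] | $1/\epsilon^2+1/(\epsilon\sqrt\alpha)$ |
| Pure-state tomography | $d^2/(\epsilon^2\alpha^2)$, up to a logarithm [BJS26b] | $d/\epsilon^2+d/(\epsilon\sqrt\alpha)$ |

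### 7.1 From identical copies to product states

Our procedures use the fact that the inputs are identical. Suppose instead that each register of an arbitrary product state must be returned within $\alpha\le1/4$ of its own input. Fixing all registers but one then gives an $\alpha$-gentle measurement of that register. By [BJS25, Lemmas 3 and 7], moving this register by $\epsilon$ changes every outcome probability by a factor $1+O(\alpha\epsilon)$. At least of order $1/(\alpha\epsilon)$ copies are then needed, so the dependence $\alpha^{-1/2}$ is specific to identical copies.

Marginal gentleness also allows the returned copies to be correlated. It suits later uses of the copies one at a time, and it does not promise a fresh sample $\rho^{\otimes n}$.

### 7.2 From pure to mixed states

The rate (1) holds for every rank, but we have determined the sharp constant only for pure states. Certification of mixed states in dimension $d>2$ remains open. We also do not know the optimal rates when ancillas may not be discarded, that is, with a single measurement operator per outcome.

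## 8 Additional proofs

### 8.1 Proof of Lemma 4

For $r=1$, expanding $K$ over the registers gives
$$K=N+\sum_{i<i'}\big(Q^{(i)}P^{(i')}+P^{(i)}Q^{(i')}\big)F_{ii'}.$$
Each bracket is a projector that commutes with $F_{ii'}\le\mathbf 1$, and the brackets sum to $N(n-N)$. Since $N$ has integer eigenvalues, $K\le N+N(n-N)\le nN$.

For general $r$, we add the positive terms $E_{bk}E_{kb}$ with $k>r$. On $\mathcal H^{\otimes j}$ this gives
$$K\le\sum_b\sum_{k=1}^dE_{bk}E_{kb}=dN+\sum_{i\ne i'}Q^{(i)}F_{ii'}.$$
Both $K$ and $N$ commute with permutations. It therefore suffices to compare their expectations in a permutation-invariant state $\omega$ supported on the block. Such a state commutes with $J_j$, so $J_j\omega\le m\omega$ by (Y1). Hence
$$\operatorname{Tr}\Big(\omega\sum_{i\ne i'}Q^{(i)}F_{ii'}\Big)=j\operatorname{Tr}(Q^{(j)}J_j\omega)\le mj\operatorname{Tr}(Q^{(j)}\omega)=m\operatorname{Tr}(N\omega).\qquad∎$$

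### 8.2 Proof of Lemma 6

Let $Z_y(U)$ be smooth arrays, bounded together with their derivatives uniformly in $y$. Integration by parts and the Cauchy–Schwarz inequality give
$$|\mathbb E\operatorname{div}Z|=\Big|\mathbb E\sum_{a,b}u_{ba}Z_{ba}\Big|\le\sqrt{\mathcal I\;\mathbb E|Z|^2}.\tag{18}$$
Put $\hat Q=U^*(\mathbf 1-\hat P_y)U$.

*Part 1.* Take $Z_{b1}=\hat Q_{b1}$. We have $\hat Q_{11}=\Delta^2$ and $|Z|^2=\Delta^2(1-\Delta^2)$. By (6),
$$\operatorname{div}Z=\sum_b(\hat Q_{bb}-\hat Q_{11})=q-d\Delta^2.$$
The claim follows from (18).

*Part 2.* Decompose along the ranges of $P$ and $Q$:
$$\delta^2\mathbf 1+\hat Q=\begin{pmatrix}A&B^*\\B&D\end{pmatrix}.$$
Take $Z=BA^{-1}$, and let $T=\operatorname{Tr}A^{-1}$ and $S=D-BA^{-1}B^*$. Regard $e_{ba}$ as a $q\times r$ matrix. By (6), $\partial_{ba}A=B^*e_{ba}$ and $\partial_{ba}B=De_{ba}-e_{ba}A$. Therefore
$$\partial_{ba}Z=Se_{ba}A^{-1}-e_{ba},\qquad\operatorname{div}Z=T\operatorname{Tr}S-rq.$$

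The Schur complement $S$ is positive and satisfies
$$\langle v,Sv\rangle=\min_{z\in\operatorname{ran}P}\langle v+z,(\delta^2\mathbf 1+\hat Q)(v+z)\rangle.$$
For a unit vector $v\in\operatorname{ran}Q\cap\operatorname{ran}\hat Q$, we have $\langle v,\hat Q(v+z)\rangle=1$, so this minimum is at least $1$. The intersection has dimension at least $d-2r$, and thus $\operatorname{Tr}S\ge d/3$.

Since $\hat Q$ is a projector, $B^*B\le A$, and so $|Z|^2\le T$. Inequality (18) now gives
$$\frac d3\,\mathbb ET-rd\le\sqrt{\mathcal I\,\mathbb ET}.\tag{19}$$

Let $s_1,\dots,s_r$ be the sines of the principal angles between the ranges of $\hat P_y$ and $\rho_U$. Then $\Delta=\frac1r\sum_as_a$, and $A$ has the eigenvalues $\delta^2+s_a^2\le(\delta+s_a)^2$. Jensen's inequality yields
$$\mathbb ET\ge\frac r{(\delta+\mathbb E\Delta)^2}\ge\frac r{4\delta^2}\ge6r.$$
The left side of (19) is therefore at least $\frac d6\mathbb ET$. We conclude that $\mathcal I\ge d^2\,\mathbb ET/36\ge rd^2/(144\delta^2)$. ∎
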